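# A Critical Dimension for Krylov Subspace Estimation of Perron–Frobenius Operators with Gaussian Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hashimoto et al. (2020) estimate the Perron–Frobenius operator of a noisy dynamical system by Arnoldi and shift-invert Arnoldi methods, using an $S$-dimensional space spanned by averages of $N$ observations. We determine the exact order of the prediction error of both methods in their order of limits, $N\to\infty$ and then $S\to\infty$. We assume a Gaussian kernel, nondegenerate Gaussian noise, and a map on $\mathbb R^d$ that is a stable linear map plus a bounded smooth map with bounded derivatives. At every state, the error is of order $S^{(2-d)/(4d)}$ in probability, from above and from below. The prediction therefore diverges for $d=1$, keeps an error of constant order for $d=2$, and converges for $d\ge3$. The order does not depend on the shift or on whether the operator is bounded. For $d=1$, the associated anomaly score tends to the constant $1$.

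## 1 Introduction

Transfer operators turn the prediction of a nonlinear dynamical system into a linear problem, and reproducing kernel Hilbert spaces (RKHSs) make this problem computable from data (Kawahara, 2016; Klus et al., 2020). For systems with random noise, Hashimoto et al. (2020) sort one trajectory into $S+1$ classes by the residue of the time, average $N$ feature vectors in each class, and use the averages as a Krylov sequence. They let $N\to\infty$ and then $S\to\infty$, and prove convergence provided that the limiting Krylov subspaces fill the RKHS. Their Arnoldi method also needs a bounded operator. Their shift-invert method needs a resolvent point and a stability condition instead.

However, when the noise makes the system mixing, all the averages have the same limit, and the limiting Krylov subspace is a line. The estimators still make sense for finite $N$, but these convergence results say nothing about them.

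In this paper, we find out how far the conclusion survives. We take the Gaussian kernel, nondegenerate Gaussian noise, and bounded smooth perturbations of stable linear maps (Assumption 1). In the same order of limits, Theorem 5 gives the following two-sided orders for the prediction error.

| Distribution to be propagated | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Point mass | $S^{1/4}$ | $1$ | $S^{-(d-2)/(4d)}$ |
| Bounded density with compact support | $1$ | $S^{-1/4}$ | $S^{-(d-1)/(2d)}$ |

The mechanism is as follows. Averaging shrinks the differences between the Krylov vectors and the noise by the same factor, so the estimators continue to interpolate noise. Each of the first $S$ eigenfunctions of the kernel acquires a variance of order $1/\Delta$, where $\Delta\asymp S^{1-1/d}$ counts the eigenvalues comparable to the $S$-th one. At a fixed state, the squares of these eigenfunctions sum to order $S^{1/2}$. The two powers balance at $d=2$.

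Section 2 recalls the estimators, and Section 3 studies the spectrum of the kernel. Section 4 proves the main theorem. Section 5 relates it to earlier work, Section 6 treats the anomaly score, and Section 7 concludes. Lemmas stated without proof are proved in Appendix A.

**Notations.** We write $\Pi_{\mathcal V}$ for the orthogonal projection onto $\mathcal V$ and $\|\cdot\|_{\rm HS}$ for the Hilbert–Schmidt norm. The positive constants $c,C$ do not depend on $S$ or $N$. For random quantities, $Y\lesssim Y'$ means that $Y/Y'$ is bounded in probability as $S\to\infty$, and $Y\asymp Y'$ means that this holds in both directions. A quantity is *moderate* if its norm is $\lesssim S^M$ for some $M$. It is *negligible* if its norm is $\lesssim S^{-M}$ for every $M$.

## 2 Background

### 2.1 Perron–Frobenius operators

We consider $x_{t+1}=h(x_t)+\xi_t$ in $\mathbb R^d$, where $x_0$ is arbitrary and independent of the noise.

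**Assumption 1.** The $\xi_t$ are i.i.d. $\mathcal N(0,\mathbf R)$ with $\mathbf R$ positive definite. Moreover, $h(x)=\mathbf Ax+b(x)$, where $\mathbf A$ has spectral radius less than one, $b$ is smooth, and $b$ and each of its derivatives are bounded.

Let $k(x,y)=e^{-|x-y|^2/2}$. Other bandwidths reduce to this one by a rescaling that preserves Assumption 1. Let $\mathcal H$ be the complex RKHS of $k$, let $\phi(x)=k(x,\cdot)$, and let $\Phi(\mu)=\int\phi\,d\mu$. The Perron–Frobenius operator is
$$K\Phi(\mu)=\int f\,d\mu,\qquad f(x)=\mathbb E\,\phi(h(x)+\xi_0).$$

### 2.2 Krylov subspace methods

Put $n=S+1$ and
$$v_t=\frac1N\sum_{i=0}^{N-1}\phi(x_{t+in})\quad(0\le t\le S),\qquad \mathcal V=\operatorname{Span}\{v_0,\dots,v_{S-1}\}.$$
Define $\sigma$ on $\mathcal V$ by $\sigma v_t=v_{t+1}$. The Arnoldi estimator is $\hat K_{S,N}=\Pi_{\mathcal V}\sigma\Pi_{\mathcal V}$.

For a shift $\gamma$, let $\mathcal W=(\gamma-\sigma)\mathcal V$, and define $L$ on $\mathcal W$ by $L(\gamma-\sigma)u=\Pi_{\mathcal W}u$. The shift-invert estimator is $\hat K_{S,N}=(\gamma-L^{-1})\Pi_{\mathcal W}$. These are the operators $Q_{S,N}\tilde{\mathbf K}_{S,N}Q_{S,N}^*$ of Hashimoto et al. (2020).

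If we set $\mathcal W=\mathcal V$ for the Arnoldi method, both estimators take the form
$$\hat K_{S,N}v=\Pi_{\mathcal W}\sigma u,\qquad\text{where } u\in\mathcal V,\quad v-u\perp\mathcal W.\tag{1}$$
The vector $u$ is uniquely determined exactly when $L$ is invertible. A combination of $v_0,\dots,v_S$ lies in $\mathcal V$ when its coefficient vector is orthogonal to $(0,\dots,0,1)$. It lies in $(\gamma-\sigma)\mathcal V$ when its coefficient vector is orthogonal to $(1,\bar\gamma,\dots,\bar\gamma^S)$.

### 2.3 Gaussian vectors and matrices

We use the following standard facts.

**(G1)** If $\mathbf g$ is standard Gaussian and $T\ne0$ is a real Hilbert–Schmidt operator, then $\mathbb E\|T\mathbf g\|^2=\|T\|_{\rm HS}^2$. For every vector $u$, the Laplace transform gives $\mathbb P(\|u+T\mathbf g\|^2\le\epsilon\|T\|_{\rm HS}^2)\le\sqrt{e\epsilon}$.

**(G2)** Consequently, $\|T\mathbf w\|\asymp D^{-1/2}\|T\|_{\rm HS}\|\mathbf w\|$ for a real operator $T$ and a real or complex $D$-dimensional vector $\mathbf w$, in either of two cases. The first is that the law of $\mathbf w$ given $T$ is invariant under real orthogonal maps. The second is that the law of $T$ given $\mathbf w$ is invariant under orthogonal conjugation.

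**(G3)** Let $\mathbf Y$ be a $D\times(D+p)$ standard Gaussian matrix. If $p\asymp D$, all its singular values are $\asymp\sqrt D$ (Davidson and Szarek, 2001). For $p\ge4$ and $\mathbf W=\mathbf Y\mathbf Y^\top$ (von Rosen, 1988),
$$\mathbb E\operatorname{tr}\mathbf W^{-2}=\frac{D(D+p-1)}{p(p-1)(p-3)},\qquad \mathbb E(\operatorname{tr}\mathbf W^{-1})^2\le\frac{D^2}{(p-1)(p-3)}.$$

**(G4)** Under an isotropic centered Gaussian measure, the integral operator of $k$ has eigenvalues $c_0\omega^{|\alpha|}$, $\alpha\in\mathbb Z_{\ge0}^d$, with $0<\omega<1$. Its orthonormal eigenfunctions are $c_1e^{-c_2|x|^2}\prod_r\mathsf H_{\alpha_r}(c_3x_r)$, where $\mathsf H_i$ are the normalized Hermite polynomials (Rasmussen and Williams, 2006, Section 4.3.1). We have $\mathsf H_i'=\sqrt{2i}\,\mathsf H_{i-1}$, and $\sum_{i\le j}\mathsf H_i(t)^2\asymp\sqrt j$ locally uniformly in $t$ (Szegő, 1975, Section 8.22).

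## 3 Spectrum of the Gaussian Kernel under the Stationary Distribution

Assumption 1 is in force from now on.

**Lemma 2.** The system has a smooth, bounded, positive stationary density $\pi=e^{-U}$, and the law of $x_t$ converges to $\pi$ in total variation. For a positive definite matrix $\mathbf C$,
$$U(x)=\tfrac12x^\top\mathbf C^{-1}x+o(|x|^2),\qquad\nabla U(x)=\mathbf C^{-1}x+o(|x|).$$
On the space $L_0^2$ of mean-zero functions in $L^2(\pi)$, the operator $Pu(x)=\mathbb E\,u(h(x)+\xi_0)$ is Hilbert–Schmidt and has norm less than one.

Let $m=\Phi(\pi)$ and $\mathcal H_0=m^\perp=\mathcal H\cap L^2_0$. The embedding $\mathcal H_0\to L^2_0$ is compact and injective and has dense range. Hence there are a real orthonormal basis $(\psi_j)$ of $L_0^2$ and numbers $\lambda_1\ge\lambda_2\ge\dots>0$ such that $e_j=\sqrt{\lambda_j}\psi_j$ is an orthonormal basis of $\mathcal H_0$.

By Lemma 2, $\pi$ lies between multiples of two isotropic Gaussian densities. Thus (G4) and the min-max principle give $\log(1/\lambda_j)\asymp j^{1/d}$. We need the local spacing of the eigenvalues, which this comparison does not give.

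**Proposition 3.** For all $i\le j$,
$$c\,(j^{1/d}-i^{1/d})-C\le\log(\lambda_i/\lambda_j)\le C\,(j^{1/d}-i^{1/d})+C.$$

**Proof.** By interlacing, it suffices to treat the embedding $\mathcal H\to L^2(\pi)$. In this proof only, $\lambda_j,\psi_j,e_j$ refer to that embedding. Put
$$\theta_j=\log\frac1{\lambda_j}\asymp j^{1/d},\qquad \mathbf x_{ij}=\int x\,\psi_i\psi_j\,d\pi,\qquad t_{ij}=\frac{(\lambda_i-\lambda_j)^2}{\lambda_i\lambda_j}.$$

*Step 1: identities.* Apply $(\nabla_x+x)k(x,y)=y\,k(x,y)$ to the equation $\lambda_j\psi_j=\int k(\cdot,y)\psi_j(y)\,d\pi(y)$. This gives the first identity below, and integration by parts gives the second:
$$\int\psi_i\nabla\psi_j\,d\pi=\Big(\frac{\lambda_i}{\lambda_j}-1\Big)\mathbf x_{ij},\qquad\int\psi_i\psi_j\nabla U\,d\pi=t_{ij}\mathbf x_{ij}.$$
There are no boundary terms, since $\psi_j$ and $\nabla\psi_j$ are bounded. From $\|u\|_{\mathcal H}^2=\sum_i\lambda_i^{-1}|\int u\psi_i\,d\pi|^2$ and Parseval's identity,
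$$D_j:=\|\nabla e_j\|_{\mathcal H}^2=\sum_it_{ij}|\mathbf x_{ij}|^2=\int(x\cdot\nabla U)\,\psi_j^2\,d\pi.\tag{2}$$
The last integral also equals $d+2\int\psi_j\,x\cdot\nabla\psi_j\,d\pi$. Hence
$$\sum_i\Big(\frac{\lambda_j}{\lambda_i}-\frac{\lambda_i}{\lambda_j}\Big)|\mathbf x_{ij}|^2=d.\tag{3}$$
Lemma 2, Eq. (2) and the inequality $\lambda_j/\lambda_i\le t_{ij}+2$ yield
$$\int(|x|^2+|\nabla U|^2)\psi_j^2\,d\pi+\|xe_j\|_{\mathcal H}^2\le C(1+D_j).\tag{4}$$

*Step 2: $1+D_j\asymp\theta_j$.* We have $e_j=\lambda_j^{-1/2}\Phi(\psi_j\pi)$. So $D_j$ is the second moment of the probability measure with density $\lambda_j^{-1}|\widehat{\psi_j\pi}|^2\le\lambda_j^{-1}$ relative to $\mathcal N(0,\mathbf I)$. Jensen's inequality gives $e^{D_j/4}\le2^{d/2}/\lambda_j$.

For the converse, take an isotropic Gaussian density dominated by a multiple of $\pi$. Let $s_\alpha$ be the coordinates of $e_j$ in its eigenbasis (G4), normalized in $\mathcal H$. By Jensen's inequality,
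$$\lambda_j=\int e_j^2\,d\pi\ge c\sum_\alpha s_\alpha^2\omega^{|\alpha|}\ge c\,\omega^{\sum_\alpha|\alpha|s_\alpha^2}.$$
The operator $\partial_r+2c_2x_r$ lowers $\alpha_r$ by one, with a coefficient proportional to $\sqrt{\alpha_r}$. Therefore $\sum_\alpha|\alpha|s_\alpha^2=C\|(\nabla+2c_2x)e_j\|_{\mathcal H}^2\le C(1+D_j)$ by (4).

*Step 3: counting.* For $s\ge1$, put $\ell_j=\lambda_j/(\lambda_j+e^{-s})$ and $\delta_j=\ell_j(1-\ell_j)$. Direct computation shows
$$(\ell_j-\ell_i)\Big(\frac{\lambda_j}{\lambda_i}-\frac{\lambda_i}{\lambda_j}\Big)=t_{ij}(\delta_i+\delta_j)+t_{ij}^2\delta_i\delta_j.$$
Multiply (3) by $\ell_j$, sum over $j$, and symmetrize. The double sum converges absolutely by (2), (4) and Step 2. We obtain
$$d\sum_j\ell_j=\sum_j\delta_jD_j+\frac12\sum_{i,j}\delta_i\delta_j\Big|\int\psi_i\psi_j\nabla U\,d\pi\Big|^2.\tag{5}$$
By (4), the last term lies between $0$ and $C\sum_j\delta_j(1+D_j)$. Also $\sum_j\delta_j\le\sum_j\ell_j\asymp s^d$ and $\delta_j\asymp e^{-|\theta_j-s|}$. Consequently,
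$$\sum_j\theta_je^{-|\theta_j-s|}\asymp s^d.$$

The upper bound shows that $[s,s+1]$ contains at most $Cs^{d-1}$ of the $\theta_j$. Hence, for a large constant $C_0$, the terms with $|\theta_j-s|>C_0$ make up less than half of the sum. So $[s-C_0,s+C_0]$ contains at least $cs^{d-1}$ of the $\theta_j$. Counting the points in $[\theta_i,\theta_j]$ gives
$$c(\theta_j-\theta_i-C)\,\theta_j^{d-1}\le j-i\le C(\theta_j-\theta_i+1)\,\theta_j^{d-1}.$$
Since $(j-i)/\theta_j^{d-1}\asymp j^{1/d}-i^{1/d}$, the claim follows. ∎

In what follows, $\mu$ is either a point mass, in which case $\beta=1/2$, or a probability measure with a bounded, compactly supported density, in which case $\beta=0$. Let $a_j=\int\psi_j\,d\mu$, and let $P_j$ be the compression of $P$ to $\operatorname{Span}\{\psi_1,\dots,\psi_j\}$, extended by zero. Define $\phi_j$, $m_j$ and $f_j$ by
$$\phi_j=\int\phi\,\psi_j\,d\pi=m_jm+\sqrt{\lambda_j}e_j,\qquad f_j=\int f\psi_j\,d\pi.$$

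**Lemma 4.** We have $\sum_{j\le i}a_j^2\asymp i^\beta$ as $i\to\infty$. The quantities $\|P-P_j\|_{\rm HS}$, $|m_j|$, $\|\phi_j\|$ and $\|f_j\|$ are $O(j^{-M})$ for every $M$. Moreover,
$$\Phi(\mu)=m+\sum_ja_j\phi_j,\qquad K\Phi(\mu)=m+\sum_ja_jf_j.$$

## 4 Krylov Subspace Methods with Long Time Averages

Put $\Delta=S^{1-1/d}$ and $\rho=(S^\beta/\Delta)^{1/2}$.

**Theorem 5.** Suppose that Assumption 1 holds, $k$ is the Gaussian kernel, and $\mu,\beta$ are as above. Let $\hat K_{S,N}$ be the Arnoldi estimator, or the shift-invert estimator with any fixed $\gamma\in\mathbb C\setminus\{1\}$. For every $\epsilon>0$ there are $C$ and $S_0$ such that, for all $S\ge S_0$,
$$\liminf_{N\to\infty}\ \mathbb P\Big(\hat K_{S,N}\text{ is defined and }\ C^{-1}\rho<\|\hat K_{S,N}\Phi(\mu)-K\Phi(\mu)\|_{\mathcal H}<C\rho\Big)\ge1-\epsilon.$$
In particular, for each $x\in\mathbb R^d$, the prediction $\hat K_{S,N}\phi(x)$ converges in probability to $K\phi(x)$ in this iterated limit if and only if $d\ge3$.

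### 4.1 The limit of infinite data

Let $\mathbf T$ be the cyclic shift on $\mathbb R^n$ that sends the $t$-th coordinate vector to the next one. Let $\Theta\subset\mathbb R^n$ be the $S$-dimensional space of vectors with zero sum, complexified when necessary. Put $l=\lfloor S^{1/(4d)}\rfloor$.

**Lemma 6.** As $N\to\infty$, the vectors $\sqrt N(v_t-m)$ converge jointly in law to $z_t=\sum_jX_{tj}\phi_j$. Here $(X_{tj})$ is a centered Gaussian array whose covariance operator lies between $cI$ and $CI$. Let $\mathbf g_j$ be the projection of its $j$-th column onto $\Theta$.

1. The vectors $\eta_t=z_{t+1}-\sum_jX_{tj}f_j$, $t\in\mathbb Z/n\mathbb Z$, are i.i.d. nonzero Gaussian vectors whose law does not depend on $S$. With $E\mathbf w=\sum_tw_t\eta_t$,
$$\mathbb E\big|\mathbf g_i^\top\mathbf g_j-S\,1_{i=j}\big|^2\le CS,\qquad\mathbb E\|E\mathbf g_j\|^2\le CS.$$
2. As $S\to\infty$, the law of $X$ is within $o(1)$ in total variation of a Gaussian law under which the columns with $j>l$ are i.i.d. standard and independent of the first $l$ columns.

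The relations $\lesssim$ and $\asymp$ are unaffected by a change of $o(1)$ in total variation. We therefore work under the law in part 2.

Put $Z\mathbf w=\sum_tw_tz_t$. Let $\mathbf e$ and $\boldsymbol\zeta$ be the normalized projections of $(0,\dots,0,1)$ and $(1,\bar\gamma,\dots,\bar\gamma^S)$ onto $\Theta$. The second is nonzero because $\gamma\neq1$. For the Arnoldi method, set $\boldsymbol\zeta=\mathbf e$.

Write combinations of the data as $\sum_t(s/n+\sqrt Nw_t)v_t$, with $s\in\mathbb C$ and $\mathbf w\in\Theta$. Such a combination converges in law to $sm+Z\mathbf w$, and $\sigma$ acts by $(s,\mathbf w)\mapsto(s,\mathbf T\mathbf w)$. The equations of $\mathcal V$ and $\mathcal W$ converge to $\mathbf w\perp\mathbf e$ and $\mathbf w\perp\boldsymbol\zeta$. The solution of (1) is continuous wherever the limiting linear system is nonsingular. By the portmanteau theorem, it suffices to prove that this system is nonsingular with probability tending to one and that its error is $\asymp\rho$.

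Put $r_j=a_j-\mathbf g_j^\top\mathbf w$. The condition $\Phi(\mu)-sm-Z\mathbf w\perp\mathcal W$ reads
$$s=1+\sum_jm_jr_j,\qquad\sum_j\lambda_jr_j\mathbf g_j\in\mathbb C\boldsymbol\zeta.$$
Let $\mathbf G=\sum_j\lambda_j\mathbf g_j\mathbf g_j^\top$, which is almost surely invertible on $\Theta$. If $\mathbf e^\top\mathbf G^{-1}\boldsymbol\zeta\ne0$, the unique solution with $\mathbf w\perp\mathbf e$ is
$$\mathbf w=\mathbf w^0-\frac{\mathbf e^\top\mathbf w^0}{\mathbf e^\top\mathbf G^{-1}\boldsymbol\zeta}\,\mathbf G^{-1}\boldsymbol\zeta,\qquad\mathbf w^0=\mathbf G^{-1}\sum_j\lambda_ja_j\mathbf g_j.\tag{6}$$
The prediction is $\Pi_{\mathcal W}y$, where $y=sm+Z\mathbf T\mathbf w$. Lemma 4 and the formula for the distance to a hyperplane give
$$y-K\Phi(\mu)=E\mathbf w+\sum_jr_j(m_jm-f_j),\qquad\|y-\Pi_{\mathcal W}y\|\le\frac{\|\mathbf w\|}{(\boldsymbol\zeta^*\mathbf G^{-1}\boldsymbol\zeta)^{1/2}}.\tag{7}$$

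### 4.2 The inverse Gram matrix

Let $q=\lfloor S/2\rfloor$, $\kappa=\lambda_S$ and $p=\lceil\Delta\rceil+9$. Let $\mathcal F$ be the orthogonal complement of $\mathbf g_1,\dots,\mathbf g_q$ in $\Theta$. Given these vectors, the $\mathbf y_j=\Pi_{\mathcal F}\mathbf g_j$ with $j>q$ are i.i.d. standard Gaussian in $\mathcal F$. Define
$$\mathbf M=\Big(\sum_{j>q}\lambda_j\mathbf y_j\mathbf y_j^\top\Big)^{-1}\text{ on }\mathcal F,\qquad\mathbf u_j=\lambda_j\mathbf M\mathbf y_j,$$
and extend $\mathbf M$ by zero on $\mathcal F^\perp$.

**Proposition 7.** We have $\operatorname{tr}\mathbf M\asymp1/\kappa$ and $\|\mathbf M\|_{\rm HS}\asymp1/(\kappa\sqrt\Delta)$. The $p$-th largest eigenvalue of $\mathbf M$ is $\gtrsim1/(\kappa\Delta)$. Moreover,
$$\sum_{j>q}\|\mathbf u_j\|^2\asymp S/\Delta,\qquad\sum_{j>q}a_j^2\|\mathbf u_j\|^2\lesssim\rho^2.$$

**Proof.** By Proposition 3, for $|i-S|\le2p$,
$$\sum_{j\le i}\lambda_j^{-1}\le\frac{C\Delta}\kappa,\qquad\sum_{j\le i}\lambda_j^{-2}\le\frac{C\Delta}{\kappa^2},\qquad\sum_{j>i}\lambda_j\le C\kappa\Delta.\tag{8}$$
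Let $\mathbf Y$ have the columns $\mathbf y_j$, $q<j\le S+p$, and let $\boldsymbol\Lambda$ be the diagonal matrix of the corresponding $\lambda_j$. With $\mathbf Y^+$ the pseudoinverse, the Gauss–Markov inequality gives
$$\mathbf M\preceq(\mathbf Y\boldsymbol\Lambda\mathbf Y^\top)^{-1}\preceq(\mathbf Y^+)^\top\boldsymbol\Lambda^{-1}\mathbf Y^+.$$
The right side has trace $\sum_iB_{ii}/\lambda_i$ and squared Hilbert–Schmidt norm $\sum_{i,j}B_{ij}^2/(\lambda_i\lambda_j)$, where $\mathbf B=(\mathbf Y^\top\mathbf Y)^+$. The law of $\mathbf B$ is invariant under orthogonal conjugation. So (G3) gives $\mathbb EB_{ii}^2\le C/p^2$, and $\mathbb EB_{ij}^2\le C/p^3$ for $i\ne j$. By (8),
$$\mathbb E\operatorname{tr}\mathbf M\le C/\kappa,\qquad\mathbb E\|\mathbf M\|_{\rm HS}^2\le C/(\kappa^2\Delta).\tag{9}$$
Let $\mathbf M_j\succeq\mathbf M$ be defined like $\mathbf M$ with the $j$-th term omitted. Using one further column shows that (9) also holds for $\mathbf M_j$, uniformly in $j$.

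The orthogonal complement in $\mathcal F$ of the $\mathbf y_j$ with $q<j\le S-2p$ has dimension $2p$. By (8), the compression of $\sum_j\lambda_j\mathbf y_j\mathbf y_j^\top$ to it has expected trace at most $Cp\kappa\Delta$. Thus this matrix has $p$ eigenvalues that are $\lesssim\kappa\Delta$. Together with (9), this proves the first three claims.

By the Sherman–Morrison formula,
$$\mathbf u_j=\frac{\mathbf M_j\mathbf y_j}{\lambda_j^{-1}+\mathbf y_j^\top\mathbf M_j\mathbf y_j}.\tag{10}$$
Let $\mathcal G$ be the event that the $p$-th eigenvalue of $\mathbf M$ is at least $\epsilon/(\kappa\Delta)$. Its probability is close to one for small $\epsilon$. It implies the same event for $\mathbf M_j$, which is independent of $\mathbf y_j$. On the latter event, $\mathbf y_j^\top\mathbf M_j\mathbf y_j\ge\epsilon\chi_p^2/(\kappa\Delta)$ for a chi-square variable $\chi^2_p$. Since $\mathbb E(\chi_p^2)^{-4}\le Cp^{-4}$, the Cauchy–Schwarz inequality and (9) give
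$$\mathbb E\big[\|\mathbf u_j\|^2\,1_{\mathcal G}\big]\le C\epsilon^{-2}\Delta^{-1}\min(1,\lambda_j/\kappa)^2.$$
Summing with Proposition 3 and Lemma 4 proves both upper bounds.

Finally, let $q<j\le S$. The numerator of (10) has norm $\gtrsim1/(\kappa\sqrt\Delta)$ by (G1), and the denominator is $\lesssim1/\kappa$ by (9). Hence $\|\mathbf u_j\|^2\gtrsim1/\Delta$, with probability bounds uniform in $j$. Markov's inequality, applied to the number of exceptional indices, gives $\sum_j\|\mathbf u_j\|^2\gtrsim S/\Delta$. ∎

### 4.3 The prediction weights

**Proposition 8.** The vector $\mathbf w$ in (6) is defined with probability tending to one, and $\|\mathbf w\|\asymp\rho$. For deterministic unit vectors $\mathbf d\in\Theta$, we have $|\mathbf d^\top\mathbf w|\lesssim\rho\sqrt{\Delta/S}$. Both $\max_{j\le q}|r_j|$ and $(\boldsymbol\zeta^*\mathbf G^{-1}\boldsymbol\zeta)^{-1}$ are negligible.

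**Proof.** Let $\mathcal L=\operatorname{Span}\{\mathbf g_1,\dots,\mathbf g_l\}$. By Lemma 6, the Gram matrix of these $l$ vectors is $S(\mathbf I+o(1))$ in probability, and $\|\Pi_{\mathcal L}\mathbf d\|\lesssim\sqrt{l/S}$. The matrix $[\mathbf g_1,\dots,\mathbf g_q]$ is block triangular with respect to $\mathcal L\oplus\mathcal L^\perp$, so by (G3) all its singular values are $\asymp\sqrt S$. The space $\mathcal F$ is uniformly distributed in $\mathcal L^\perp$ and has about half its dimension. Hence $\|\Pi_{\mathcal F}\mathbf d\|\asymp1$.

*Step 1: fitting the first $q$ coordinates exactly.* Let $\mathbf w_1\in\mathcal F^\perp$ solve $\mathbf g_j^\top\mathbf w_1=a_j$ for $j\le q$. Then $\|\mathbf w_1\|^2\asymp S^{\beta-1}$. Put
$$\mathbf w_2=\sum_{j>q}(a_j-\mathbf g_j^\top\mathbf w_1)\mathbf u_j,\qquad\tilde{\mathbf w}=\mathbf w_1+\mathbf w_2.$$
Changing the sign of $\mathbf y_j$ changes only the sign of $\mathbf u_j$. Hence $\|\sum_ja_j\mathbf u_j\|^2\lesssim\sum_ja_j^2\|\mathbf u_j\|^2\lesssim\rho^2$.

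Given $\mathbf g_1,\dots,\mathbf g_q$ and all $\mathbf y_j$, the numbers $\mathbf g_j^\top\mathbf w_1$ with $j>q$ are i.i.d. $\mathcal N(0,\|\mathbf w_1\|^2)$. So $\mathbf w_2$ is conditionally Gaussian, with total variance $\|\mathbf w_1\|^2\sum_j\|\mathbf u_j\|^2\asymp\rho^2$. By (G1),
$$\|\mathbf w_2\|\asymp\|\tilde{\mathbf w}\|\asymp\rho.$$
Given the first $l$ columns, the component of $\tilde{\mathbf w}$ in $\mathcal L^\perp$ is rotation invariant. Its component in $\mathcal L$ has norm $\lesssim\sqrt{l^\beta/S}$. Since $l\Delta/S\to0$, it follows that
$$|\mathbf d^\top\tilde{\mathbf w}|\lesssim\rho/\sqrt S.\tag{11}$$

*Step 2: imposing the constraint.* Put $H=1/(\kappa\sqrt\Delta)$. Given $\mathbf g_1,\dots,\mathbf g_q$, the joint law of $(\mathbf M,\mathbf w_2)$ is invariant under the orthogonal group of $\mathcal F$. Applying (G2) to $\mathbf M$ and $\mathbf M^{1/2}$ gives
$$\|\mathbf M\mathbf d\|\asymp H/\sqrt S,\qquad\mathbf d^*\mathbf M\mathbf d\asymp H\sqrt\Delta/S.\tag{12}$$

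We claim that $|\mathbf e^\top\mathbf M\boldsymbol\zeta|\gtrsim H/S$. Let $\hat{\mathbf e}$ be the unit vector along $\Pi_{\mathcal F}\mathbf e$. Write $\Pi_{\mathcal F}\boldsymbol\zeta=\alpha\hat{\mathbf e}+\boldsymbol\zeta'$ and $\mathbf M\hat{\mathbf e}=\alpha'\hat{\mathbf e}+\mathbf v$, with $\boldsymbol\zeta',\mathbf v\perp\hat{\mathbf e}$. Then
$$\hat{\mathbf e}^\top\mathbf M\boldsymbol\zeta=\alpha\alpha'+\mathbf v^\top\boldsymbol\zeta'.$$
By (12) and $\Delta/S\to0$, we have $\alpha'\gtrsim H/S$ and $\|\mathbf v\|\asymp H/\sqrt S$. Given $\alpha'$ and $\|\mathbf v\|$, the direction of $\mathbf v$ is uniform in $\mathcal F\cap\hat{\mathbf e}^\perp$. A coordinate of such a direction has density $O(\sqrt S)$, so
$$|\hat{\mathbf e}^\top\mathbf M\boldsymbol\zeta|\gtrsim\|\boldsymbol\zeta'\|H/S\gtrsim|\mathbf v^\top\boldsymbol\zeta'|.$$
By the triangle inequality, the left side is also $\gtrsim|\alpha|\alpha'$. The claim follows because $|\alpha|+\|\boldsymbol\zeta'\|\asymp1$.

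Now set
$$\mathbf w^\sharp=\tilde{\mathbf w}-\tau\mathbf M\boldsymbol\zeta,\qquad\tau=\frac{\mathbf e^\top\tilde{\mathbf w}}{\mathbf e^\top\mathbf M\boldsymbol\zeta}.$$
By (11), $|\tau|\lesssim\rho\sqrt S/H$. Then (11) and (12) give $\|\mathbf w^\sharp\|\lesssim\rho$ and $|\mathbf d^\top\mathbf w^\sharp|\lesssim\rho\sqrt{\Delta/S}$.

To exclude cancellation, let $\Pi$ be the projection onto $\mathbf w_2^\perp$. The bound on the $p$-th eigenvalue gives $\|\Pi\mathbf M\|_{\rm HS}\gtrsim H$. By (G2),
$$\|\mathbf w^\sharp\|\ge\operatorname{dist}(\mathbf w_2,\mathbb C\mathbf M\boldsymbol\zeta)=\|\mathbf w_2\|\,\frac{\|\Pi\mathbf M\boldsymbol\zeta\|}{\|\mathbf M\boldsymbol\zeta\|}\gtrsim\rho.$$

*Step 3: comparison with $\mathbf w$.* Block inversion gives $\mathbf G^{-1}=\mathbf M+\mathbf J\boldsymbol\Sigma^{-1}\mathbf J^\top$. Here the Schur complement on $\mathcal F^\perp$ satisfies $\boldsymbol\Sigma\succeq\sum_{j\le q}\lambda_j\mathbf g_j\mathbf g_j^\top$, and $\mathbf J$ is the restriction of $\mathbf I-\sum_{j>q}\mathbf u_j\mathbf g_j^\top$ to $\mathcal F^\perp$. The squared Hilbert–Schmidt norm of the restricted sum has conditional mean $q\sum_j\|\mathbf u_j\|^2$. Thus $\mathbf J$ is moderate, and so is $\lambda_q(\mathbf G^{-1}-\mathbf M)$.

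Let $\tilde r_j=a_j-\mathbf g_j^\top\tilde{\mathbf w}$, which vanishes for $j\le q$. By construction, $\tilde{\mathbf w}$ minimizes the weighted residual $\sum_j\lambda_j\tilde r_j^2$ over $\mathbf w_1+\mathcal F$. Hence $\sum_j\lambda_j\tilde r_j\mathbf g_j\perp\mathcal F$, and
$$\mathbf w^0-\tilde{\mathbf w}=(\mathbf G^{-1}-\mathbf M)\sum_{j>q}\lambda_j\tilde r_j\mathbf g_j.$$
Let $q'=\lfloor3S/4\rfloor$. By (G3), some moderate vector in $\mathbf w_1+\mathcal F$ fits all $a_j$ with $j\le q'$. By minimality, $\lambda_{q'}^{-1}\sum_j\lambda_j\tilde r_j^2$ is moderate. The quantity $\lambda_q^{-1}\sum_{j>q}\lambda_j\|\mathbf g_j\|^2$ is moderate as well. By the Cauchy–Schwarz inequality, $\|\mathbf w^0-\tilde{\mathbf w}\|$ is at most a moderate multiple of $(\lambda_{q'}/\lambda_q)^{1/2}$.

By Proposition 3, $\mathbf w^0-\tilde{\mathbf w}$ and $\kappa(\mathbf G^{-1}-\mathbf M)$ are therefore negligible. Since $\kappa|\mathbf e^\top\mathbf M\boldsymbol\zeta|\gtrsim1/(S\sqrt\Delta)$, the denominator in (6) is nonzero with probability tending to one, and $\mathbf w-\mathbf w^\sharp$ is negligible.

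The last two assertions follow from $\mathbf g_j^\top\mathbf w^\sharp=a_j$ for $j\le q$, and from $\boldsymbol\zeta^*\mathbf G^{-1}\boldsymbol\zeta\ge\boldsymbol\zeta^*\mathbf M\boldsymbol\zeta\asymp1/(\kappa S)$. ∎

### 4.4 Proof of Theorem 5

Consider the sum in (7). Its terms with $j\le q$ are negligible by Proposition 8. Its terms with $j>q$ have a negligible total by Lemma 4, because $|r_j|\le|a_j|+\|\mathbf g_j\|\|\mathbf w\|$. The projection error in (7) is also negligible. It remains to prove $\|E\mathbf w\|\asymp\rho$, where $E$ and $\mathbf w$ depend on the same data.

Let $\mathbf D$ have as columns $S^{-1/2}\mathbf g_1,\dots,S^{-1/2}\mathbf g_l$ and a deterministic orthonormal basis of $\operatorname{Span}\{\mathbf e,\operatorname{Re}\boldsymbol\zeta,\operatorname{Im}\boldsymbol\zeta\}$. Lemma 6 and Proposition 8 give
$$\|\mathbf D^\top\mathbf D-\mathbf I\|\to0\text{ in probability},\qquad\|E\mathbf D\|_{\rm HS}\lesssim\sqrt l,\qquad\|\mathbf D^\top\mathbf w\|\lesssim\rho\sqrt{\Delta/S}.$$
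Let $\mathcal F_0$ be the orthogonal complement of these columns in $\Theta$. Write $\mathbf w=\mathbf w'+\mathbf w''$ with $\mathbf w''=\Pi_{\mathcal F_0}\mathbf w$. Then $\|\mathbf w''\|\asymp\rho$, while $\|E\mathbf w'\|\lesssim\rho\sqrt{l\Delta/S}$ is of smaller order than $\rho$. The law of large numbers gives $\|E\|_{\rm HS}^2\asymp S$. The directions orthogonal to $\mathcal F_0$ in $\mathbb R^n$ contribute $\lesssim l$ to this, so $\|E\Pi_{\mathcal F_0}\|_{\rm HS}^2\asymp S$.

Define $E_l$ by keeping only the terms with $j\le l$ in $\eta_t=\sum_j(X_{t+1,j}\phi_j-X_{tj}f_j)$. By Lemma 4, $E-E_l$ is negligible in Hilbert–Schmidt norm.

Condition on the first $l$ columns, which determine $E_l$ and $\mathcal F_0$. Applying an orthogonal map of $\mathcal F_0$ to all other columns preserves their law, and by (6) it applies the same map to $\mathbf w''$. Hence (G2) gives
$$\|E_l\mathbf w''\|\asymp S^{-1/2}\|E_l\Pi_{\mathcal F_0}\|_{\rm HS}\|\mathbf w''\|\asymp\rho.\qquad∎$$

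## 5 Connection to Existing Results

Theorem 5 does not contradict the convergence propositions of Hashimoto et al. (2020), since here every $v_t$ tends to $m$ and their hypothesis on the Krylov subspaces fails. The theorem shows that their conclusion nevertheless holds at every state when $d\ge3$. It also shows that this hypothesis cannot be dropped when $d\le2$, and that no fixed shift $\gamma\ne1$ improves the rate.

For deterministic systems, only affine maps give bounded transfer operators on the Gaussian RKHS (Ikeda et al., 2019; Gonzalez et al., 2021; see also Colbrook et al., 2026). Boundedness is not what decides convergence here, as two examples show.

- For $d=1$ and $h(x)=ax$ with $0<|a|<1$, the Fourier transform gives $\|K\|^2\le1/|a|$. Both methods nevertheless diverge at every state.
- For $d\ge3$ and a nonzero compactly supported $b$, both methods converge at every state, although $K$ is unbounded. Indeed, if $K$ were bounded, then $x\mapsto\mathbb E\,u(h(x)+\xi_0)$ would be analytic for each $u\in\mathcal H$. It would then equal $\mathbb E\,u(\mathbf Ax+\xi_0)$ everywhere, which forces $b=0$.

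Convergence results are known for regularized or spectrally truncated kernel estimators (Mollenhauer et al., 2020; Philipp et al., 2023). The present estimators are closer to kernel interpolation of noisy data. In fixed dimension, such interpolation is inconsistent in mean square for Laplace kernels (Rakhlin and Zhai, 2019) and for translation-invariant kernels on a grid (Beaglehole et al., 2023). Haas et al. (2023) restore consistency with kernels that change with the sample size. For the Gaussian kernel, a diverging mean-square risk is predicted by replacing the eigenfunctions with independent Gaussian variables (Mallinar et al., 2022; Medvedev et al., 2024).

Our setting differs from these in three ways. The averaging makes the features Gaussian in the limit, the responses are shifted features, and the error is measured at a fixed state or distribution. Our exponent agrees with the heuristic variance formula for each eigenfunction in Simon et al. (2023).

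Several devices in the proof are borrowed. Omitting one feature, as in (10), follows Bartlett et al. (2020). The use of Gaussian pseudoinverses follows Halko et al. (2011). Form (1) is the Petrov–Galerkin condition of harmonic Ritz methods. Identities (2) and (3) are analogues of the virial theorem and the Thomas–Reiche–Kuhn sum rule of quantum mechanics. The proof of Lemma 4 uses the regularized Christoffel function (Pauwels et al., 2018).

## 6 Evaluation of the Abnormality

Hashimoto et al. (2020) score a transition from $x$ to $x'$ by the abnormality
$$a_{S,N}(x,x')=\frac{\|\phi(x')-\hat K_{S,N}\phi(x)\|_{\mathcal H}}{\|\hat K_{S,N}\phi(x)\|_{\mathcal H}}.$$
Let $a(x,x')$ be the same expression with $K$ in place of $\hat K_{S,N}$.

**Corollary 9.** Fix $x$. Under the assumptions of Theorem 5, the following hold in probability as $N\to\infty$ and then $S\to\infty$.

1. If $d=1$, then $\sup_{x'}|a_{S,N}(x,x')-1|=O(S^{-1/4})$.
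2. If $d\ge3$, then $\sup_{x'}|a_{S,N}(x,x')-a(x,x')|=O(S^{-(d-2)/(4d)})$.

**Proof.** Since $\|\phi(x')\|_{\mathcal H}=1$, the triangle inequality gives $|a_{S,N}-1|\le1/\|\hat K_{S,N}\phi(x)\|_{\mathcal H}$. For $d=1$, Theorem 5 shows that this denominator has order $S^{1/4}$. For $d\ge3$, the score is a Lipschitz function of the prediction near $K\phi(x)\ne0$, uniformly in $x'$. ∎

In dimension one, the score thus converges to a limit that carries no information about the observation. Small differences between successive scores therefore do not certify that the estimator converges to $K$. The linear test system $x_{t+1}=0.9995x_t+0.1\xi_t$ of Hashimoto et al. (2020) is covered by part 1. Their experiments with it use $S\le12$ and $N\le100$, a range about which our asymptotic result makes no claim.

## 7 Conclusion and Future Work

We obtained matching upper and lower bounds for the Arnoldi and shift-invert Arnoldi estimators, for the Gaussian kernel and the systems of Assumption 1. When $N\to\infty$ before $S\to\infty$, predictions from a state converge exactly in dimensions three and higher. Predictions from a bounded, compactly supported density converge exactly in dimensions two and higher.

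We have not bounded the size of $N$ needed for a given $S$, and we have not treated other kernels or other noise distributions. The proof uses the Gaussian tails of the stationary density, so it would be useful to know how the critical dimension changes with these tails.

## Appendix A. Proofs

### Proof of Lemma 2

The state $x_t$ differs by a bounded vector from the linear process driven by the same noise. Tightness and the Feller property therefore give a stationary law $\pi$. In a stationary version, $h(x_0)=\mathbf Az+u$, where $u$ is bounded, $z\sim\mathcal N(0,\mathbf C)$, and $\mathbf C=\mathbf A\mathbf C\mathbf A^\top+\mathbf R$.

Let $\nu$ be the noise density. Then $\pi(y)=\mathbb E\,\nu(y-\mathbf Az-u)$, which is smooth, bounded and positive. For every $\epsilon\in(0,1)$,
$$c_\epsilon\,\nu^{1+\epsilon}\le\nu(\cdot-u)\le C_\epsilon\,\nu^{1-\epsilon}.$$
So $\pi$ lies between multiples of the Gaussian densities with covariances $\mathbf A\mathbf C\mathbf A^\top+\mathbf R/(1\pm\epsilon)$. This gives the expansion of $U$.

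The function $\frac12y^\top\mathbf R^{-1}y-U(y)$ is a logarithmic Laplace transform, so it is convex. Pointwise convergence of differentiable convex functions to a differentiable limit implies locally uniform convergence of the gradients (Rockafellar, 1970, Theorem 25.7). Applied to the quadratic rescalings of this function, it gives the expansion of $\nabla U$.

The transition density relative to $\pi$ is $\mathsf p(x,y)=\nu(y-h(x))/\pi(y)$. It satisfies $\mathsf p^2\pi(x)\pi(y)=\exp(-Q+o(|x|^2+|y|^2))$, where
$$Q=|y-\mathbf Ax|^2_{\mathbf R^{-1}}+\tfrac12|x|^2_{\mathbf C^{-1}}-\tfrac12|y|^2_{\mathbf C^{-1}}$$
and $|x|_{\mathbf B}^2=x^\top\mathbf Bx$. The equation for $\mathbf C$ gives $|y|^2_{\mathbf C^{-1}}\le|x|^2_{\mathbf C^{-1}}+|y-\mathbf Ax|^2_{\mathbf R^{-1}}$. It also gives $|\mathbf Ax|_{\mathbf C^{-1}}<|x|_{\mathbf C^{-1}}$ for $x\ne0$. Thus $Q$ is positive definite, and
$$\iint\mathsf p(x,y)^2e^{c(|x|^2+|y|^2)}\,d\pi(x)\,d\pi(y)<\infty.\tag{13}$$

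Hence $P$ is Hilbert–Schmidt and attains its norm. Since $\mathsf p>0$, equality in Jensen's inequality $\|Pu\|\le\|u\|$ forces $u$ to be constant. So $\|P\|<1$ on $L_0^2$. Convergence in total variation follows by approximating the density of $x_1$ in $L^1(\pi)$ by densities in $L^2(\pi)$. ∎

### Proof of Lemma 4

The projection $\Pi_0u=u-(\int u\,d\pi)\,m/\|m\|_{\mathcal H}^2$ onto $\mathcal H_0$ is also bounded on $L^2(\pi)$, and it fixes $L_0^2$.

*Growth of the $a_j$.* If $\beta=0$, then $\sum_ja_j^2=\|d\mu/d\pi-1\|^2_{L^2(\pi)}$, which is finite and positive. For a point mass, consider
$$\sup_{u\in\mathcal H}\frac{|u(x)|^2}{\|u\|^2_{L^2(\pi)}+e^{-s}\|u\|_{\mathcal H}^2}.$$
By (G4) and the two Gaussian bounds on $\pi$, this is $\asymp s^{d/2}$ as $s\to\infty$, locally uniformly in $x$. Since $|u(x)-\Pi_0u(x)|\le C\|u\|_{L^2(\pi)}$, the supremum over $\mathcal H_0$ has the same order. That is,
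$$\sum_j\frac{\lambda_j}{\lambda_j+e^{-s}}\,\psi_j(x)^2\asymp s^{d/2}.$$
Taking $e^{-s}=\lambda_i$ gives $\sum_{j\le i}\psi_j(x)^2\le C\sqrt i$. Taking $e^{-s}=\lambda_i^{1/2}$ gives the lower bound, because the terms with $j>i$ then total at most $C\sum_{j>i}\sqrt{j\lambda_j}\to0$.

*Decay of the coefficients.* Let $F$ be $m-\int m\,d\pi$ on $\mathbb R^d$, or $\mathsf p-1$ on $\mathbb R^{2d}$. In the second case we use the product kernel and the measure $\pi\otimes\pi$.

We have $|\partial^\alpha F(z)|\le C_\alpha e^{C|z|^2}$ with $C$ independent of $\alpha$. This is clear for $m$. For $\mathsf p$, the numerator has bounded derivatives. Also, $|\partial^\alpha\nu|\le C_{\alpha,\epsilon}\nu^{1-\epsilon}$ and Jensen's inequality give $|\partial^\alpha\pi|\le C_{\alpha,\epsilon}\pi^{1-\epsilon}$, whence $|\partial^\alpha(1/\pi)|\le C_\alpha\pi^{-2}$.

Fix $M$, and let $\Omega$ be large. Cut $F$ off smoothly at radius $(M'\log\Omega)^{1/2}$. For large $M'$, the weighted $L^2$ error is $O(\Omega^{-M})$, by (13) and the Gaussian tails of $\pi$. Every Sobolev norm of the truncated function is $O(\Omega^{C'})$, with $C'$ independent of the order. Removing the frequencies above $\Omega$ therefore costs another $O(\Omega^{-M})$. The result has RKHS norm $O(\Omega^{C'}e^{\Omega^2/4})$. Applying $\Pi_0$ in each variable preserves these bounds.

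Thus the coefficients of $F$ in the basis $(\psi_i)$ or $(\psi_i\otimes\psi_{i'})$ that have an index above $j$ have $\ell^2$ norm at most
$$C\Omega^{-M}+C\lambda_j^{1/2}\Omega^{C'}e^{\Omega^2/4}.$$
The choice $\Omega^2=\log(1/\lambda_j)\asymp j^{1/d}$ proves the decay of $m_j$, $\phi_j$ and $P-P_j$. The decay of $f_j$ follows from $\|f_j\|\le\|P^*\psi_j\|\le\|P-P_{j-1}\|_{\rm HS}$.

Since $|\psi_j|\le Cj^{1/4}$ locally, the expansions of the continuous functions $\phi$ and $f$ converge locally uniformly. Integrating them against $\mu$ finishes the proof. ∎

### Proof of Lemma 6

Deleting a fixed initial segment does not affect the limit. By Lemma 2, we may therefore assume stationarity. Since $\|P\|<1$, the Poisson equation for the chain of consecutive $n$-blocks is solvable in $L^2$. So the central limit theorem holds for square-integrable functions of the blocks (Gordin and Lifšic, 1978).

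In particular, $N^{-1/2}\sum_i\psi_j(x_{t+in})$ converges to $X_{tj}$, where
$$\mathbb E\,X_{si}X_{tj}=\sum_{u\equiv t-s\ (\mathrm{mod}\ n)}\mathbb E\,\psi_i(x_0)\psi_j(x_u).$$
For every orthogonal projection $\Pi$ in $\mathcal H$, we have $\mathbb E\|\Pi\sqrt N(v_t-m)\|^2\le C\int\|\Pi\phi\|^2d\pi$. This gives tightness, and hence convergence in $\mathcal H$.

With $T=\mathbf T^{-1}\otimes P$, the covariance operator of $X$ is
$$(I-T)^{-1}+(I-T^*)^{-1}-I=(I-T)^{-1}(I-TT^*)(I-T^*)^{-1}.$$
It lies between $cI$ and $CI$, because $\|T\|=\|P\|<1$.

For part 1, note that $\eta_t$ is the limit of normalized sums of the martingale differences $\phi(x_{u+1})-f(x_u)$ over $u\equiv t$. Hence the $\eta_t$ are jointly Gaussian and uncorrelated, and each has the nonzero covariance of one such difference. The martingale property and the covariance formula give
$$\|\mathbb E\,X_{tj}\eta_t\|\le Ce^{-cS},\qquad|\mathbb E\,X_{ti}X_{tj}-1_{i=j}|\le Ce^{-cS}.$$
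By Wick's formula and the covariance bound, $\sum_tX_{ti}X_{tj}$ has variance at most $CS$. Likewise, $\sum_tX_{tj}\langle\eta_t,u\rangle_{\mathcal H}$ has variance at most $CS\|u\|^2_{L^2(\pi)}$. These squared norms sum to one over an orthonormal basis of $\mathcal H$. Projecting the columns onto $\Theta$ changes the sums by terms with bounded second moments. This proves part 1.

For part 2, replace $P$ by $P_l$ in the covariance. The columns with $j>l$ become standard and independent of each other and of the first $l$ columns. The covariance changes by at most $C\sqrt n\,\|P-P_l\|_{\rm HS}$ in Hilbert–Schmidt norm, which tends to zero by Lemma 4. For centered Gaussian laws with covariances between $cI$ and $CI$, the relative entropy is at most a constant times the square of this distance. Pinsker's inequality completes the proof. ∎
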